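\documentclass[10pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On products of correlated Gaussian random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stojanac, Suess, and Kliesch expanded the cumulative distribution function (CDF) of a product of $N$ iid standard Gaussian random variables in a power-log series and asked for error bounds.
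We obtain such a series for jointly Gaussian factors with any mean and any positive definite covariance matrix.
It converges at every nonzero argument, and its coefficients are given by explicit series.
We bound the truncation error and find its exact rate of decay.
For products of absolute values or squares of centered factors, we also determine the sign of the error and prove a lower bound.
For fixed $N$, the ratio of the two bounds tends to one with the truncation order, uniformly in the argument and the covariance.
If the factors are moreover iid standard, we determine the error, the CDF, and the upper tail within a factor $8$, for every $N$, every order, and every positive argument.

\medskip
\noindent\textbf{Keywords:} Gaussian random variable, product distribution, power-log series, error bound, Mellin transform

\medskip
\noindent\textbf{AMS subject classifications:} 60E05, 60E15, 41A80, 62E15, 62E17
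\end{abstract}

\section{Introduction and motivation}
Products of Gaussian random variables appear as rank-one measurements of rank-one tensors~\cite{SSK} and as estimators of indirect effects in mediation analysis~\cite{Tofighi}.
In the second application the factors are in general neither centered nor independent.

For independent centered factors, the density of the product is a Meijer G-function~\cite{ST}.
Starting from this fact, Stojanac, Suess, and Kliesch~\cite[Theorem~3]{SSK} derived power-log series for the CDFs of the product of iid standard Gaussians, of its square, and of its absolute value.
They left two problems open: explicit error bounds for the truncated series, and tight upper and lower bounds on the CDFs.
Upper bounds on the tails of residue series are used in numerical work on Meijer G-functions~\cite{Gutleb}, and tail asymptotics for a fixed number of factors are available~\cite{HKP,CS}.

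Exact formulas for dependent factors are scarce.
For two factors with arbitrary means, the density is a series of Bessel functions~\cite{Craig,Cui}.
Gaunt, Li, and Sutcliffe~\cite{GLS} treated centered factors that form independent pairs.
The lack of a general formula for three or more correlated factors was noted by Gaunt~\cite{Gaunt}.
Tofighi~\cite{Tofighi} reviews integral representations due to Ogasawara, reduces the CDF for three factors to a double integral, and describes a representation free of integrals as an open problem.

In this work, we extend the expansion of Ref.~\cite{SSK} to every mean and every positive definite covariance matrix (Theorem~\ref{thm:series}).
Together with Proposition~\ref{prop:gamma}, this is a representation free of integrals.
In the same generality we bound the truncation error and determine its rate of decay (Theorems~\ref{thm:error} and~\ref{thm:rate}).
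For iid standard factors, Theorem~\ref{thm:iid} solves both problems of Ref.~\cite{SSK} up to a factor $8$.

Some of the ingredients are classical.
Integrals over the level sets of an analytic function are known to have \emph{asymptotic} power-log expansions~\cite{Jean}.
Proposition~\ref{prop:dual} is the real case of Tate's local functional equation~\cite{Tate}, applied in each coordinate.
Our main step is to combine this equation with the positivity of the Taylor remainders of sine and cosine.
The truncation error then becomes an integral against a positive kernel, which avoids the cancellations pointed out in Ref.~\cite{SSK}.

\subsection{Simple bound}
We begin with the iid case, where the positivity is easiest to see.
Write $w(x)\coloneqq x_1\cdots x_N$, and for a measurable $f\ge0$ on $(0,\infty)$ put
\begin{equation*}
J[f](u)\coloneqq\int_{\{y\in(0,\infty)^N:\,w(y)\le u\}}\prod_{i=1}^Nf(y_i)\dd y,
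\qquad
\tilde f(s)\coloneqq\int_0^\infty y^{-s}f(y)\dd y .
\end{equation*}
If $c>0$ and $\tilde f(c)<\infty$, then $J[f]$ is continuous, and Markov's inequality and Fubini's theorem give
\begin{equation}\label{eq:J}
J[f](u)\le u^c\tilde f(c)^N,
\qquad
\int_0^\infty J[f](u)\,u^{-s-1}\dd u=\frac{\tilde f(s)^N}{s}\quad(\Re s=c).
\end{equation}
We apply Mellin inversion only to continuous functions whose transform is integrable on the line $\Re s=c$, and denote integration along this line by $\int_{(c)}$.

Let $Z=\prod_{i=1}^N|g_i|$ with iid $g_i\sim\mathcal N(0,1)$.
For $\Re s<1$ we have $\EE Z^{-s}=M(s)$, where
\begin{equation}\label{eq:M}
M(s)\coloneqq\Bigl[\pi^{-1/2}\,2^{-s/2}\,\Gamma\Bigl(\frac{1-s}{2}\Bigr)\Bigr]^N .
\end{equation}
The term of index $k\ge0$ in the series of Ref.~\cite{SSK} for $\PP(Z\le t)$ is $-\Res_{s=2k+1}t^sM(s)/s$.
Let $R_{2K}(t)$ be $\PP(Z\le t)$ minus the terms with $k<K$.

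\begin{proposition}\label{prop:simple}
For iid standard Gaussian factors, $N,K\ge1$, and $t>0$,
\begin{equation*}
0<(-1)^{NK}R_{2K}(t)\le\frac{t^{2K}}{[(2K-1)!!]^N}.
\end{equation*}
\end{proposition}

\begin{proof}
Since $M$ decays exponentially in vertical strips, Mellin inversion and the residue theorem give $R_{2K}(t)=\frac1{2\pi\ii}\int_{(2K)}t^sM(s)\dd s/s$.
Put
\begin{equation}\label{eq:hK}
h_K(y)\coloneqq(-1)^K\Bigl(\e^{-y}-\sum_{k<K}\frac{(-y)^k}{k!}\Bigr)
=\frac{y^K}{(K-1)!}\int_0^1(1-v)^{K-1}\e^{-yv}\dd v>0
\end{equation}
and $f_K(x)\coloneqq\sqrt{2/\pi}\,h_K(x^2/2)$.
The Cauchy--Saalsch\"utz formula~\cite[\S12.21]{WW} states that $\int_0^\infty y^{z-1}h_K(y)\dd y=(-1)^K\Gamma(z)$ for $-K<\Re z<1-K$.
Hence $\tilde f_K(s)^N=(-1)^{NK}M(s)$ for $|\Re s-2K|<1$, and inverting \eqref{eq:J} yields
\begin{equation}\label{eq:iidrem}
(-1)^{NK}R_{2K}=J[f_K]>0 .
\end{equation}
The upper bound is \eqref{eq:J} with $c=2K$, because $|M(2K)|=[(2K-1)!!]^{-N}$.
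\end{proof}

\section{Power-log series expansion for arbitrary mean and covariance}\label{sec:series}
From now on, $N\ge1$ and $g\sim\mathcal N(\mu,\Sigma)$ is a Gaussian vector in $\R^N$ with \emph{positive definite} $\Sigma$.
The largest and smallest eigenvalues of $\Sigma$ are $\lambda$ and $\lambda'$, and $Q(\xi)\coloneqq\xi^T\Sigma\xi$.
We consider
\begin{equation*}
X\coloneqq\prod_{i=1}^Ng_i,\qquad Y\coloneqq X^2,\qquad Z\coloneqq|X| .
\end{equation*}
The letter $\delta$ always denotes an element of $\{0,1\}$.
With $F_\delta(t)\coloneqq\EE[(\sign X)^\delta\mathbf 1_{Z\le t}]$ we have, for $t>0$,
\begin{equation}\label{eq:relate}
\PP(Z\le t)=\PP(Y\le t^2)=F_0(t),\qquad
\PP(X\le\pm t)=\PP(X\le0)+\tfrac12\bigl(F_1(t)\pm F_0(t)\bigr).
\end{equation}
Put $c_\delta(\xi)\coloneqq(\sign w(\xi))^\delta\cos(\mu\cdot\xi-N\delta\pi/2)$ and
\begin{equation*}
m_\delta(s)\coloneqq\frac1{\pi^N}\int_{\R^N}c_\delta\,|w|^{s-1}\e^{-Q/2}\dd\xi,
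\qquad
m(s)\coloneqq\frac1{\pi^N}\int_{\R^N}|w|^{s-1}\e^{-Q/2}\dd\xi .
\end{equation*}
These functions are analytic for $\Re s>0$, and for $\Re s=c>0$
\begin{equation}\label{eq:mbound}
|m_\delta(s)|\le m(c)\le\pi^{-N}(2/\lambda')^{Nc/2}\,\Gamma(c/2)^N .
\end{equation}
The symmetry $\xi\mapsto-\xi$ shows that
\begin{equation}\label{eq:mcomplex}
m_\delta(s)=\frac{(-\ii)^{N\delta}}{\pi^N}\int_{\R^N}(\sign w)^\delta|w|^{s-1}\e^{\ii\mu\cdot\xi-Q/2}\dd\xi .
\end{equation}
Finally, for $n\in\NN_0$ let
\begin{equation*}
\kappa_n(s)\coloneqq\frac{\pi}{2\,\Gamma(s)\cos(\pi(s-n)/2)} .
\end{equation*}

\begin{proposition}[Mellin transforms]\label{prop:dual}
For $0<\Re s<1$,
\begin{equation*}
\EE\bigl[(\sign X)^\delta Z^{-s}\bigr]=\kappa_\delta(s)^Nm_\delta(s).
\end{equation*}
\end{proposition}

\begin{proof}
Both sides are analytic, so let $s$ be real.
For $\varepsilon>0$, the function $u_\varepsilon(x)=(\sign x)^\delta|x|^{-s}\e^{-\varepsilon|x|}$ has the Fourier transform
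\begin{equation*}
\hat u_\varepsilon(a)=\int_\R u_\varepsilon(x)\e^{-\ii ax}\dd x=\Gamma(1-s)\bigl[(\varepsilon+\ii a)^{s-1}+(-1)^\delta(\varepsilon-\ii a)^{s-1}\bigr].
\end{equation*}
Its modulus is at most $2\Gamma(1-s)|a|^{s-1}$.
By the reflection formula, it tends to $2(-\ii\sign a)^\delta\kappa_\delta(s)|a|^{s-1}$ as $\varepsilon\to0$.
Fourier inversion of the Gaussian density gives
\begin{equation*}
\EE\prod_iu_\varepsilon(g_i)=(2\pi)^{-N}\int_{\R^N}\e^{\ii\mu\cdot\xi-Q(\xi)/2}\prod_i\hat u_\varepsilon(\xi_i)\dd\xi .
\end{equation*}
The claim follows by dominated convergence and \eqref{eq:mcomplex}.
\end{proof}

To evaluate $m_\delta$ we expand around an isotropic Gaussian, as Ruben~\cite{Ruben} did for quadratic forms.
The proof is in Appendix~\ref{app}.

\begin{proposition}[Series of Gamma functions]\label{prop:gamma}
Let $P(\xi)\coloneqq\ii\mu\cdot\xi+\frac12\xi^T(\lambda I-\Sigma)\xi$, and let $B_{\ell\alpha}$ be the coefficient of $\xi^\alpha$ in the polynomial $P^\ell/\ell!$.
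Then
\begin{equation}\label{eq:gamma}
m_\delta(s)=\frac{(-\ii)^{N\delta}}{\pi^N}\sum_{\ell=0}^\infty\ \sum_{\alpha\in(\delta+2\NN_0)^N}B_{\ell\alpha}\prod_{i=1}^N\Bigl(\frac2\lambda\Bigr)^{(s+\alpha_i)/2}\Gamma\Bigl(\frac{s+\alpha_i}2\Bigr).
\end{equation}
The inner sums are finite.
The outer series converges locally uniformly for $\Re s>-\delta$ and continues $m_\delta$ to this half-plane.
Moreover, $\PP(X\le0)=\frac12(1-m_1(0))$.
\end{proposition}

We can now state the expansion.
We write $[z^j]$ for the $j$-th Taylor coefficient at $z=0$.

\begin{theorem}[CDFs as power-log series]\label{thm:series}
Let $\mu\in\R^N$ and let $\Sigma$ be positive definite.
For $p=2k+1+\delta$ with $k\in\NN_0$ define
\begin{align}
T_p(t)&\coloneqq t^p\sum_{j=0}^{N-1}H_{pj}\Bigl[\log\frac1{|t|}\Bigr]^j,\nonumber\\
H_{pj}&\coloneqq\frac{(-1)^{Nk}}{j!}\,[z^{N-1-j}]\left\{\frac{m_\delta(p-z)}{p-z}\left(\frac{\pi z/2}{\Gamma(p-z)\sin(\pi z/2)}\right)^{N}\right\}.\label{eq:H}
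\end{align}
Then $|H_{pj}|\le C^pp^{-Np/2}$ with $C=C(N,\Sigma)$, and
\begin{align}
\PP(X\le t)&=\frac{1-m_1(0)}2+\frac12\sum_{p=1}^\infty T_p(t)&&\text{for all }t\ne0,\label{eq:X}\\
\PP(Z\le t)=\PP(Y\le t^2)&=\sum_{k=0}^\infty T_{2k+1}(t)&&\text{for all }t>0.\label{eq:Z}
\end{align}
\end{theorem}

The functions $\sum_pH_{pj}t^p$ are entire, so termwise differentiation gives the densities.
The derivatives of $m_\delta$ in \eqref{eq:H} can be taken termwise in \eqref{eq:gamma}, so only derivatives of $\Gamma$ at integers and half-integers are needed.
For $\mu=0$ and $\Sigma=I$ we have $m_1=0$ and $\kappa_0^Nm_0=M$, and we recover \cite[Theorem~3]{SSK}.
Positive definiteness cannot simply be dropped: for $N=2$ and $g_1=g_2\sim\mathcal N(0,1)$ one has $\PP(Z\le t)\sim\sqrt{2t/\pi}$ as $t\to0$.

We deduce Theorem~\ref{thm:series} from a formula for the truncation errors
\begin{equation*}
R_n(t)\coloneqq F_\delta(t)-\sum_{k=0}^{K-1}T_{2k+1+\delta}(t),\qquad n=2K+\delta\ge2,\quad t>0 .
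\end{equation*}
Thus $R_{2K}$ is the error of \eqref{eq:Z} after $K$ terms, and stopping \eqref{eq:X} at $p=n$ leaves an error of at most $\frac12(|R_n|+|R_{n+1}|)$, evaluated at $|t|$.
The relation $n=2K+\delta$ is kept throughout.

Let $r_0(y)\coloneqq\cos y$ and $r_{n+1}(y)\coloneqq\int_0^yr_n$.
Up to sign, these are the Taylor remainders of cosine and sine.
Since $r_2=1-\cos y$, repeated integration gives, for $y\ge0$ and $n\ge2$,
\begin{equation}\label{eq:r}
r_{n-2}+r_n=\frac{y^{n-2}}{(n-2)!},\qquad 0\le r_n\le\min\Bigl\{\frac{y^n}{n!},\frac{2y^{n-2}}{(n-2)!}\Bigr\}.
\end{equation}

\begin{theorem}[Positive kernel for the remainder]\label{thm:kernel}
For $n\ge2$ and $t>0$,
\begin{equation}\label{eq:kernel}
R_n(t)=\frac{(-1)^{NK}}{\pi^N}\int_{\R^N}c_\delta(\xi)\,\frac{J[r_n](t|w(\xi)|)}{|w(\xi)|}\,\e^{-Q(\xi)/2}\dd\xi .
\end{equation}
\end{theorem}

\begin{proof}
Let $W(s)\coloneqq t^s\kappa_\delta(s)^Nm_\delta(s)/s$.
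By Stirling's formula, $\kappa_\delta(s)=O(|\Im s|^{1/2-\Re s})$ for $|\Im s|\ge1$, uniformly in the strip $3/4\le\Re s\le n$.
With \eqref{eq:mbound} this gives $W(s)=O(|\Im s|^{-1-N/4})$ there.
Fubini's theorem and Proposition~\ref{prop:dual} show that $\int_0^\infty F_\delta(u)u^{-s-1}\dd u=\kappa_\delta(s)^Nm_\delta(s)/s$ for $0<\Re s<1$.
Hence $F_\delta(t)=\frac1{2\pi\ii}\int_{(3/4)}W(s)\dd s$.

The only possible poles of $W$ in the strip are the points $p=2k+1+\delta$ with $0\le k<K$.
Since
\begin{equation*}
\kappa_\delta(p-z)=\frac{(-1)^k}{z}\cdot\frac{\pi z/2}{\Gamma(p-z)\sin(\pi z/2)},
\end{equation*}
expanding $t^{-z}$ gives $-\Res_{s=p}W(s)=\Res_{z=0}W(p-z)=T_p(t)$.
We move the line of integration and use $\kappa_\delta=(-1)^K\kappa_n$ to obtain
\begin{equation}\label{eq:contour}
R_n(t)=\frac{(-1)^{NK}}{2\pi\ii}\int_{(n)}t^s\kappa_n(s)^Nm_\delta(s)\,\frac{\dd s}s .
\end{equation}

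Next, $\tilde r_n(s)=\kappa_n(s)$ for $|\Re s-n|<1$.
For $n=2$ this is the classical integral $\int_0^\infty(1-\cos y)y^{-s}\dd y=-\Gamma(1-s)\sin(\pi s/2)$.
For $n>2$, integration by parts gives $\tilde r_n(s)=\tilde r_{n-1}(s-1)/(s-1)$, with no boundary terms by \eqref{eq:r}, and $\kappa_n$ obeys the same recursion.
Inverting \eqref{eq:J} therefore gives $J[r_n](u)=\frac1{2\pi\ii}\int_{(n)}u^s\kappa_n(s)^N\dd s/s$.
It remains to insert the definition of $m_\delta$ into \eqref{eq:contour} and to exchange the two absolutely convergent integrals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
The bound on $H_{pj}$ follows from Cauchy's estimate on $|z|=1/2$, \eqref{eq:mbound}, and Stirling's formula.
By \eqref{eq:kernel}, \eqref{eq:J} with $c=n$, and \eqref{eq:mbound},
\begin{equation*}
|R_n(t)|\le t^n\kappa_n(n)^Nm(n)\le t^n\left[\frac{(2/\lambda')^{n/2}\,\Gamma(n/2)}{2\,\Gamma(n)}\right]^N\longrightarrow0\qquad(n\to\infty).
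\end{equation*}
Thus $F_\delta=\sum_kT_{2k+1+\delta}$.
Now use \eqref{eq:relate}, Proposition~\ref{prop:gamma}, and $T_p(-t)=(-1)^pT_p(t)$.
\end{proof}

\section{Truncation errors and rate of convergence}
Let $\Phi_N$ be the $N$-fold convolution of $\Phi_1(x)\coloneqq1/(2\cosh x)$.
Up to normalization, this is a generalized hyperbolic secant density~\cite{HH}, with the closed form
\begin{equation*}
\Phi_N(x)=\frac{\pi^{N-2}}{2\,(N-1)!}\,\Bigl|\Gamma\Bigl(\frac N2+\frac{\ii x}\pi\Bigr)\Bigr|^2 .
\end{equation*}
For instance, $\Phi_2(x)=x/(2\sinh x)$.
We compare $R_n$ with
\begin{equation*}
\mathcal E_n(t)\coloneqq\sqrt{a_{n-1}a_{n+1}}\;t^n\,\Phi_N\Bigl(\log\Bigl[t\sqrt{a_{n+1}/a_{n-1}}\Bigr]\Bigr),
\qquad a_p\coloneqq\frac{m(p)}{p\,\Gamma(p)^N}.
\end{equation*}
This function does not depend on $\mu$.
Note that $m(p)=(2/\pi)^{N/2}(\det\Sigma)^{-1/2}\,\EE|w(g^*)|^{p-1}$ with $g^*\sim\mathcal N(0,\Sigma^{-1})$.
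So for even $n$, Wick's formula gives $a_{n\pm1}$ as finite sums.

\begin{theorem}[Error bounds]\label{thm:error}
Let $\Sigma$ be positive definite, $n\ge2$, $t>0$, and $\beta_n\coloneqq\frac{(n+1)(n+2)}{n(n-1)}$.
\begin{enumerate}
\item[(i)] For every $\mu$, we have $|R_n(t)|\le\beta_n^N\,\mathcal E_n(t)$.
\item[(ii)] If $n=2K$, then $|R_n(t)|$ as a function of $\mu$ is largest at $\mu=0$, and for $\mu=0$
\begin{equation}\label{eq:twosided}
(18n)^{-N/(n-1)}\le\frac{(-1)^{NK}R_n(t)}{\mathcal E_n(t)}\le\beta_n^N .
\end{equation}
\end{enumerate}
\end{theorem}

The constants in \eqref{eq:twosided} are independent of $t$ and $\Sigma$, and both tend to $1$ as $N(\log n)/n\to0$.
For centered factors, the partial sums of \eqref{eq:Z} are thus all lower bounds if $N$ is even, and alternately upper and lower bounds if $N$ is odd.

We use three lemmas, which are proved in Appendix~\ref{app}.

\begin{lemma}[Rational comparison]\label{lem:rational}
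Let $q_n(y)\coloneqq\frac{y^n}{n!}\bigl(1+\frac{y^2}{n(n-1)}\bigr)^{-1}$.
Then $J[r_n]\le\beta_n^NJ[q_n]$ for $n\ge2$, and $J[r_n]\ge J[q_n]$ for $n=2$ and for $n\ge4$.
\end{lemma}

\begin{lemma}[Random shifts]\label{lem:shift}
The function $\log\Phi_N$ is $1$-Lipschitz.
Let $U$ be a random variable with $\EE\e^U=\EE\e^{-U}=\gamma<\infty$, let $x\in\R$, and put $D\coloneqq\Phi_N(x+U)/\Phi_N(x)$.
Then
\begin{equation*}
\gamma^{-1}\le\EE D\le\gamma,\qquad\EE|D-1|\le2\sqrt{\gamma(\gamma-1)} .
\end{equation*}
\end{lemma}

\begin{lemma}[Moment ratios]\label{lem:ratio}
Let $\bar m(s)\coloneqq m(s)/s$ and $\gamma_n\coloneqq\sqrt{\bar m(n-1)\bar m(n+1)}/\bar m(n)$.
Then $1\le\gamma_n^2\le(18n)^{N/(n-1)}$ for all $n\ge2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Let $b\coloneqq\sqrt{n(n-1)}$ and let $\eta$ be a standard exponential random variable.
The substitution $y=b\e^v$ turns $q_n(y)\dd y$ into $(b^{n+1}/n!)\e^{nv}\Phi_1(v)\dd v$.
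Therefore,
\begin{equation}\label{eq:Jq}
J[q_n](u)=\Bigl(\frac{b^{n+1}}{n!}\Bigr)^N\int_{-\infty}^{\log(u/b^N)}\e^{nv}\Phi_N(v)\dd v
=\Bigl(\frac b{n!}\Bigr)^N\frac{u^n}n\,\EE\,\Phi_N\Bigl(\log\frac u{b^N}-\frac\eta n\Bigr).
\end{equation}
Let $\xi$ be independent of $\eta$, with density proportional to $|w|^{n-1}\e^{-Q/2}$, and put
\begin{equation*}
U\coloneqq\log|w(\xi)|-\frac\eta n-\frac12\log\frac{\bar m(n+1)}{\bar m(n-1)} .
\end{equation*}
We have $\EE|w(\xi)|^{\pm1}=m(n\pm1)/m(n)$ and $\EE\e^{\mp\eta/n}=n/(n\pm1)$, so $\EE\e^{\pm U}=\gamma_n$.
From $\Gamma(n+1)=b^2\Gamma(n-1)$ we obtain
\begin{equation*}
\frac{a_{n+1}}{a_{n-1}}=\frac{\bar m(n+1)}{b^{2N}\,\bar m(n-1)},\qquad
\sqrt{a_{n-1}a_{n+1}}=\gamma_n\,\bar m(n)\Bigl(\frac b{n!}\Bigr)^N .
\end{equation*}
Define $D$ as in Lemma~\ref{lem:shift} with $x=\log[t\sqrt{a_{n+1}/a_{n-1}}]$, and let $L$ be the value of $J[r_n]/J[q_n]$ at $t|w(\xi)|$.
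Then \eqref{eq:kernel} and \eqref{eq:Jq} combine to the identity
\begin{equation}\label{eq:master}
\frac{(-1)^{NK}R_n(t)}{\mathcal E_n(t)}=\frac1{\gamma_n}\,\EE\bigl[c_\delta(\xi)\,L\,D\bigr].
\end{equation}
Part (i) follows from $|c_\delta|\le1$, $0\le L\le\beta_n^N$, and $\EE D\le\gamma_n$.
On the right of \eqref{eq:master}, only $c_\delta$ depends on $\mu$, and $c_0\equiv1$ for $\mu=0$.
This proves the maximality in (ii).
For $\mu=0$ and even $n$ we have $L\ge1$, so the right side is at least $\gamma_n^{-2}$, and Lemma~\ref{lem:ratio} gives \eqref{eq:twosided}.
\end{proof}

For nonzero means the error can oscillate in $n$.
The next result describes the oscillation and shows that the rate in (i) is attained for every mean.
Let
\begin{equation*}
\tau\coloneqq\max\{|w(v)|:Q(v)=N\},\qquad A_v\coloneqq\Sigma+\diag(v_1^{-2},\dots,v_N^{-2}),
\end{equation*}
and let $\mathcal V$ be the set of maximizers, which turns out to be finite.
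Define
\begin{equation*}
\Theta_\delta(s)\coloneqq\sum_{v\in\mathcal V}\frac{\exp(-\frac12\mu^TA_v^{-1}\mu)}{\sqrt{\det A_v}}\;c_\delta(\sqrt s\,v).
\end{equation*}

\begin{theorem}[Exact rate of convergence]\label{thm:rate}
Fix $N$, $\mu$, and a positive definite $\Sigma$.
As $n=2K+\delta\to\infty$, uniformly in $t>0$,
\begin{equation}\label{eq:asym}
R_n(t)=(-1)^{NK}\,\frac{(\tau t)^n}{\pi^N\tau n}\Bigl(\frac\e n\Bigr)^{Nn/2}\Phi_N\Bigl(\log\frac{\tau t}{n^{N/2}}\Bigr)\bigl[\Theta_\delta(n)+o(1)\bigr].
\end{equation}
Moreover, $\limsup_{K\to\infty}\Theta_0(2K)>0$.
In particular, for each $t>0$,
\begin{equation*}
\limsup_{n\to\infty}\,n^{N/2}|R_n(t)|^{1/n}=\e^{N/2}\tau t ,
\end{equation*}
and the same holds along even $n$.
\end{theorem}

\begin{proof}
Let $S(y)\coloneqq\log|w(y)|-Q(y)/2$.
On each open orthant, $S$ has the Hessian $-A_y\preceq-\Sigma$ and tends to $-\infty$ at the boundary and at infinity.
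Along a ray it is largest where $Q=N$.
Hence its global maximizers are the points of $\mathcal V$, there is at most one in each orthant, and $\max S=\log\tau-N/2$.

For real $s\to\infty$ we apply Laplace's method to
\begin{equation*}
m_\delta(s)=\frac{s^{Ns/2}}{\pi^N}\int_{\R^N}c_\delta(\sqrt s\,y)\,\e^{(s-1)S(y)}\e^{-Q(y)/2}\dd y .
\end{equation*}
Outside small fixed balls around the points of $\mathcal V$, the integral is exponentially smaller than $\tau^{s-1}\e^{-Ns/2}$.
In the ball around $v$ put $y=v+u/\sqrt s$.
There $\e^{(s-1)S(y)-Q(y)/2}/(\tau^{s-1}\e^{-Ns/2})$ converges to $\exp(-\frac12u^TA_vu)$ in $L^1(\dd u)$, because the Hessian bound supplies a Gaussian majorant.
The sign of $w$ is constant on the ball, and for real $\theta$
\begin{equation*}
\int_{\R^N}\e^{-u^TA_vu/2}\cos(\theta+\mu\cdot u)\dd u=\frac{(2\pi)^{N/2}}{\sqrt{\det A_v}}\,\e^{-\mu^TA_v^{-1}\mu/2}\cos\theta .
\end{equation*}
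With Stirling's formula we arrive at
\begin{equation}\label{eq:laplace}
\frac{m_\delta(s)}{s\,\Gamma(s)^N}=\frac{\tau^{s-1}}{\pi^Ns}\Bigl(\frac\e s\Bigr)^{Ns/2}\bigl[\Theta_\delta(s)+o(1)\bigr].
\end{equation}
For $\mu=0$ and $\delta=0$, the left side is $a_s$ and $\Theta_0$ is a positive constant.
It follows that $\sqrt{a_{n-1}a_{n+1}}\sim a_n$ and $\sqrt{a_{n+1}/a_{n-1}}\sim\tau n^{-N/2}$.
Since $\log\Phi_N$ is Lipschitz, $\mathcal E_n(t)\sim a_nt^n\Phi_N(\log[\tau tn^{-N/2}])$ uniformly in $t$.

In \eqref{eq:master}, the three lemmas give $\gamma_n\to1$, $1\le L\le\beta_n^N\to1$, and $\EE|D-1|\to0$, all uniformly in $t$.
So its right side equals $\EE c_\delta(\xi)+o(1)=m_\delta(n)/m(n)+o(1)$, and \eqref{eq:asym} follows from \eqref{eq:laplace}.

By Dirichlet's simultaneous approximation theorem, there are $x_j\to\infty$ with $\cos(x_j\,\mu\cdot v)\to1$ for all $v\in\mathcal V$.
The gaps of the sequence $\sqrt{2K}$ tend to zero, so we may take $x_j=\sqrt{2K_j}$ with integers $K_j$.
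Then $\Theta_0(2K_j)$ has a positive limit.
Finally, $\Theta_\delta$ is bounded, and for fixed $t$ the logarithm of the factor $\Phi_N$ in \eqref{eq:asym} is $O(\log n)$.
Taking $n$-th roots finishes the proof.
\end{proof}

\section{Saddle-point bounds for iid factors}
The constants in \eqref{eq:twosided} deteriorate when $N$ is much larger than $n$.
For iid standard factors we remove the dependence on $N$ altogether.
We use the exponential tilting behind the saddle-point approximation~\cite{Daniels} and two known facts.
First, marginals of log-concave functions are log-concave~\cite{Prekopa}.
Second, a log-concave probability density $\varphi$ on $\R$ with mean $x_0$ and variance $\sigma^2$ satisfies~\cite[Lemma~5.5]{LV}
\begin{equation}\label{eq:LV}
1/8\le\sigma\,\varphi(x_0)\le1 .
\end{equation}
Below, $\Lambda(s)\coloneqq|M(s)/s|$ with $M$ from \eqref{eq:M}, and $\psi\coloneqq\Gamma'/\Gamma$.

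\begin{theorem}[Bounds with absolute constants]\label{thm:iid}
Let $\mu=0$, $\Sigma=I$, and $N,K\ge1$.
Let the function $G$ and the interval $\mathcal I$ be given by any one of
\begin{align*}
G(t)&=\PP(Z>t),&\mathcal I&=(-\infty,0),\\
G(t)&=\PP(Z\le t),&\mathcal I&=(0,1),\\
G(t)&=(-1)^{NK}R_{2K}(t),&\mathcal I&=(2K-1,2K+1).
\end{align*}
For every $t>0$, the function $s\mapsto t^s\Lambda(s)$ has a unique minimizer $s$ in $\mathcal I$, and at this point
\begin{equation*}
\frac{t^s\Lambda(s)}{8\,\sigma(s)}\le G(t)\le\frac{t^s\Lambda(s)}{\sigma(s)},
\qquad\text{where }\ \sigma(s)^2\coloneqq\frac1{s^2}+\frac N4\,\psi'\Bigl(\frac{1-s}2\Bigr).
\end{equation*}
\end{theorem}

The bounds carry over to $Y$ and $X$ through $\PP(Y\le t^2)=\PP(Z\le t)$ and $\PP(X\le-t)=\PP(X>t)=\frac12\PP(Z>t)$.
For comparison, the Chernoff bound of \cite[Proposition~1]{SSK} reads $\PP(Z\le t)\le\inf_{0<s<1}t^sM(s)$.

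\begin{proof}
In all three cases,
\begin{equation}\label{eq:Lambda}
\int_\R G(\e^x)\,\e^{-sx}\dd x=\Lambda(s)\qquad(s\in\mathcal I).
\end{equation}
This is Fubini's theorem in the first two cases, and follows from \eqref{eq:J} and \eqref{eq:iidrem} in the third.

We claim that $x\mapsto G(\e^x)$ is log-concave.
By \eqref{eq:hK},
\begin{equation*}
h_K(\e^x)=\frac{\e^{Kx}}{(K-1)!}\int_{-\infty}^0(1-\e^u)^{K-1}\exp\bigl(u-\e^{x+u}\bigr)\dd u .
\end{equation*}
The integrand is log-concave in $(x,u)$.
Hence $h_K(\e^x)$, and with it $\e^xf_K(\e^x)$, is log-concave in $x$.
By \eqref{eq:iidrem},
\begin{equation*}
(-1)^{NK}R_{2K}(\e^x)=\int_{\R^N}\mathbf 1_{x_1+\dots+x_N\le x}\prod_{i=1}^N\e^{x_i}f_K(\e^{x_i})\dd x_i ,
\end{equation*}
which is again a marginal of a log-concave function.
For $\PP(Z\le\e^x)$, replace $f_K(y)$ by $\sqrt{2/\pi}\,\e^{-y^2/2}$.
For $\PP(Z>\e^x)$, also replace the half-space by its complement.
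This proves the claim.

By \eqref{eq:Lambda}, $\varphi(x)=G(\e^x)\e^{-sx}/\Lambda(s)$ is a log-concave probability density with mean $-(\log\Lambda)'(s)$ and variance $(\log\Lambda)''(s)=\sigma(s)^2>0$.
So $\log[t^s\Lambda(s)]$ is strictly convex on $\mathcal I$.
It tends to $+\infty$ at the finite endpoints, which are poles of $M(s)/s$, and also as $s\to-\infty$ by Stirling's formula.
It therefore has a unique minimizer, and there the mean of $\varphi$ equals $\log t$.
Now apply \eqref{eq:LV}.
\end{proof}

\section{Conclusion and outlook}
We have shown that the CDFs of $X$, $Y$, and $Z$ are given by convergent power-log series for every nondegenerate Gaussian vector.
A positive kernel for the remainder gave explicit error bounds and the exact rate of convergence, which depends on $\Sigma$ through $\tau$ and not on the mean.
For iid standard factors, log-concavity gave bounds that are tight up to a factor $8$.

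Our error bounds concern the truncation in $p$ with exact coefficients.
We have not analyzed the truncation of the coefficient series \eqref{eq:gamma} or rounding errors.
Singular covariance matrices, and bounds with constants independent of $N$ for dependent factors, are not covered either.

\appendix
\section{Proofs of auxiliary results}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
In \eqref{eq:mcomplex} write $\e^{\ii\mu\cdot\xi-Q/2}=\e^{-\lambda|\xi|^2/2}\sum_\ell P^\ell/\ell!$ and average over sign changes of the coordinates.
This replaces $P^\ell/\ell!$ by
\begin{equation*}
P_{\ell,\delta}(\xi)\coloneqq\frac1{2^N\ell!}\sum_{\epsilon\in\{\pm1\}^N}w(\epsilon)^\delta P(\epsilon_1\xi_1,\dots,\epsilon_N\xi_N)^\ell
=\sum_{\alpha\in(\delta+2\NN_0)^N}B_{\ell\alpha}\xi^\alpha .
\end{equation*}
For $\zeta\in\mathbb C^N$ we have $|P(\zeta)|\le\rho(|\zeta|)$, where $\rho(x)\coloneqq|\mu|x+(\lambda-\lambda')x^2/2$.
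The quotient $P_{\ell,1}(\xi)/w(\xi)$ is the mean of $\partial_1\cdots\partial_NP^\ell/\ell!$ over the box $\prod_i[-|\xi_i|,|\xi_i|]$.
So, directly for $\delta=0$ and by Cauchy's estimate on unit polydiscs for $\delta=1$,
\begin{equation*}
\sum_\ell|P_{\ell,\delta}(\xi)|\le|w(\xi)|^\delta\exp\rho\bigl(|\xi|+\sqrt N\bigr).
\end{equation*}
As $\lambda'>0$, this bound is integrable against $|w|^{\Re s-1}\e^{-\lambda|\xi|^2/2}$, locally uniformly for $\Re s>-\delta$.
We may therefore integrate term by term, and $\int_\R|x|^{z-1}\e^{-\lambda x^2/2}\dd x=(2/\lambda)^{z/2}\Gamma(z/2)$ gives \eqref{eq:gamma}.
Finally, let $s\searrow0$ in Proposition~\ref{prop:dual}.
Since $\kappa_1(s)\to1$, we get $\EE\sign X=m_1(0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rational}]
Put $d_n(y)\coloneqq nr_n(y)-yr_{n-1}(y)$, so that $d_n(0)=0$ and $d_{n+1}'=d_n$.
The Cusa--Huygens inequality $d_3(y)=y(2+\cos y)-3\sin y\ge0$ holds for all $y\ge0$, because
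\begin{equation*}
\frac{\mathrm d}{\mathrm dy}\Bigl(y-\frac{3\sin y}{2+\cos y}\Bigr)=\Bigl(\frac{1-\cos y}{2+\cos y}\Bigr)^2 .
\end{equation*}
Hence $d_n\ge0$ for $n\ge3$.
Applying this twice gives $y^2r_n\le(n+1)(n+2)r_{n+2}$ for $n\ge2$.
Since $r_n+r_{n+2}=y^n/n!$, we conclude that, for $n\ge2$,
\begin{equation*}
r_n\le\frac{y^n}{n!}\Bigl(1+\frac{y^2}{(n+1)(n+2)}\Bigr)^{-1}\le\beta_nq_n
\qquad\text{and}\qquad r_{n+2}\ge q_{n+2}.
\end{equation*}
Only the lower bound for $n=2$ remains.
We have
\begin{equation*}
\int_0^y(r_2-q_2)=\sqrt2\arctan(y/\sqrt2)-\sin y .
\end{equation*}
This function increases on $[0,\pi/2]$, since $\cos y\le(1+y^2/2)^{-1}$ there.
For $y\ge\pi/2$ it is at least its value at $\pi/2$.
So it is non-negative.
In the integral defining $J$, each variable ranges over an interval $(0,y]$ when the others are fixed.
Replacing $r_2$ by $q_2$ in one factor at a time therefore never increases the integral.
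\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
With $\theta=\e^x\Phi_1(x)\in(0,1)$, convexity of $y\mapsto1/y$ gives
\begin{equation*}
\frac{\Phi_1(x+u)}{\Phi_1(x)}=\frac1{\theta\e^u+(1-\theta)\e^{-u}}\le\theta\e^{-u}+(1-\theta)\e^u .
\end{equation*}
Thus the ratio lies in $[\e^{-|u|},\e^{|u|}]$.
For $u=U$ its expectation is at most $\gamma$, and it is at least $1/\gamma$ by Jensen's inequality.
After multiplication by $\Phi_1(x)$, these inequalities are preserved under convolution with $\Phi_{N-1}$, so they hold for $\Phi_N$.
Finally, $|D-1|\le\e^{|U|}-1=\e^{|U|/2}\cdot2\sinh(|U|/2)$.
The two factors have second moments at most $2\gamma$ and $2(\gamma-1)$, and the Cauchy--Schwarz inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
The lower bound follows from the Cauchy--Schwarz inequality.
For the upper bound, let $f(u)$ be the multiple of $w(\Sigma^{-1/2}u)$ whose maximal modulus on the unit sphere is $1$, and let $\nu_p$ be the average of $|f|^p$ over the sphere.
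Polar coordinates give $m(s)=C_1C_2^s\,\Gamma(Ns/2)\,\nu_{s-1}$ with $C_1,C_2$ independent of $s$.
Hence
\begin{equation*}
\gamma_n^2=\frac{n^2}{n^2-1}\cdot\frac{\Gamma(N(n-1)/2)\,\Gamma(N(n+1)/2)}{\Gamma(Nn/2)^2}\cdot\frac{\nu_{n-2}\,\nu_n}{\nu_{n-1}^2}.
\end{equation*}
The logarithm of the first factor is at most $1/(n^2-1)\le1/(3(n-1))$.
On $(0,\infty)$ the function $\psi'$ decreases and satisfies $\psi'(y)\le y^{-1}+y^{-2}$.
So the logarithm of the second factor is at most
\begin{equation*}
\frac{N^2}4\,\psi'\Bigl(\frac{N(n-1)}2\Bigr)\le\frac N{2(n-1)}+\frac1{(n-1)^2}.
\end{equation*}
We have $\nu_n\le\nu_{n-1}$, and $\nu_{n-2}\le\nu_{n-1}^{(n-2)/(n-1)}$ by Jensen's inequality.
Since $2K\ge n-1$, the third factor is at most $\nu_{n-1}^{-1/(n-1)}\le\nu_{2K}^{-1/(n-1)}$.

We bound $\nu_{2K}$ by Barvinok's argument~\cite{Barvinok}.
The homogeneous polynomials of degree $NK$ form an orthogonally invariant space of functions on the sphere, of dimension
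\begin{equation*}
d=\binom{NK+N-1}{N-1}\le\binom{N(K+1)}N\le(\e n)^N .
\end{equation*}
By invariance, the squares of a basis that is orthonormal for the uniform probability measure add up to the constant $d$.
Expanding $f^K$ in this basis, the Cauchy--Schwarz inequality gives $1=\max f^{2K}\le d\,\nu_{2K}$.
Altogether,
\begin{equation*}
\log\gamma_n^2\le\frac N{n-1}\Bigl(\frac13+\frac12+1+1+\log n\Bigr)\le\frac N{n-1}\log(18n).\qedhere
\end{equation*}
\end{proof}

\end{document}
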